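# The cost of maximizing quasi-concave functions on a meet-semilattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kempner and Muchnik showed that a set function defined as the minimum of a monotone linkage function can be maximized over a meet-semilattice $\mathcal S$ of subsets of an $n$-element set with $O(n^2)$ evaluations of the linkage function. We determine the necessary number of evaluations for every meet-semilattice, up to a factor polylogarithmic in $n$.

Let $c_d$ be the number of sequences of length $d$ in which no element belongs to the closure of its predecessors, and let $\kappa=\max_d d\,c_d^{1/d}$. A deterministic algorithm finds the minimal maximizer and the maximum value with $O(\kappa\log^2 n)$ evaluations. Its remaining work is polynomial in $n$ and $|\mathcal S|$. Conversely, every bounded-error randomized algorithm for the maximum value needs $\Omega(\kappa/\log^3 n)$ evaluations, even if $\mathcal S$ is known in advance. In particular, semilattices of polynomial size admit a polynomial algorithm with $O(n\log^3 n)$ evaluations.

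*Keywords:* Closure operator; Monotone linkage function; Quasi-concave function; Query complexity; Semilattice

## 1. Introduction

In many problems of combinatorial optimization the family of feasible sets is known beforehand, while the objective is accessible only through an expensive subroutine. It is then natural to ask how the number of calls to the subroutine depends on the feasible family. We study this question for objectives defined by the monotone linkage functions of Mullat [15]. Greedy algorithms maximize such objectives over all subsets of a finite set [8], over antimatroids and convex geometries [6,9], and over join-semilattices [14].

The closest earlier result is the Chain Algorithm of Kempner and Muchnik [10]. On any meet-semilattice of subsets of an $n$-element set, it finds the least members of all upper level sets of the objective, using $O(n)$ closures and $O(n^2)$ evaluations of the linkage function. Later work concerns the duality between linkage functions and quasi-concave functions on other set systems [7], parallel algorithms [18], separation in closure systems [17], and geometric applications [4]. These papers do not determine how many evaluations a given semilattice requires. Query bounds are also known for fixed points of monotone maps on lattices [3,5], but there a query returns a whole lattice element and any fixed point is an acceptable answer.

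In this paper we show that one counting parameter $\kappa(\mathcal S)$ gives the number of evaluations on every meet-semilattice $\mathcal S$, up to polylogarithmic factors. Our algorithm returns the same chain as the Chain Algorithm, and it can save a factor of almost $n$ in evaluations. The lower bound shows that on no semilattice can more than a further polylogarithmic factor be saved, even by a randomized algorithm that computes only the maximum value. For a general semilattice our algorithm uses a table, independent of the objective, whose construction takes time polynomial in $n$ and $|\mathcal S|$. This time may be exponential in $n$.

Section 2 contains the definitions and the main theorem. Section 3 presents an algorithm guided by a potential function on the semilattice. In Section 4 we construct potentials, first for an arbitrary semilattice and then, without a table, for a semilattice given by chains of generators. Section 5 proves the lower bound.

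## 2. Preliminaries

Let $E$ be a set with $n\ge2$ elements. A function $\pi:E\times2^E\to\mathbf R$ is a *monotone linkage function* if $\pi(x,X)\ge\pi(x,Y)$ whenever $X\subseteq Y$. It defines the objective
$$F(X)=\min_{x\in E-X}\pi(x,X),\qquad X\ne E,$$
which is *quasi-concave*: $F(X\cap Y)\ge\min\{F(X),F(Y)\}$. Algorithms have access to $\pi$ only through *evaluations*. An evaluation, or query, names a pair $(x,X)$ and receives the number $\pi(x,X)$.

A *semilattice* is a family $\mathcal S\subseteq2^E$ closed under intersection. Every quasi-concave function on a semilattice has the above form [10]. We maximize $F$ over $\mathcal S-\{E\}$. Since adding $E$ to $\mathcal S$ does not change this problem, we assume throughout that $E\in\mathcal S$ and $\mathcal S\ne\{E\}$. The *closure* $\tau(X)$ is the least member of $\mathcal S$ containing $X$. As in [10], a procedure computing $\tau$ is assumed to be available. We write $A\vee x$ for $\tau(A\cup\{x\})$.

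For each value $a$ taken by $F$ on $\mathcal S-\{E\}$, the family $\{X\in\mathcal S-\{E\}:F(X)\ge a\}$ has a least member, called its *null*. The different nulls form a chain. The largest of them is the *minimal maximizer* of $F$.

Call a sequence $(x_1,\dots,x_d)$ of elements of $E$ *independent over* $A$ if
$$x_i\notin\tau(A\cup\{x_1,\dots,x_{i-1}\})\qquad(1\le i\le d),$$
and simply *independent* if this holds for $A=\varnothing$. Let $c_d$ be the number of independent sequences of length $d$, and put
$$\kappa(\mathcal S)=\max_{1\le d\le n}d\,c_d^{1/d}.\tag{1}$$
Clearly $1\le\kappa(\mathcal S)\le n^2$. For $\mathcal S=2^E$ we have $c_n=n!$, so $\kappa=\Theta(n^2)$. For the initial segments of a linear order we have $c_d=\binom nd$, so $\kappa=\Theta(n)$.

**Theorem 1.** *Let $\mathcal S$ be a semilattice and $\kappa=\kappa(\mathcal S)$. The following statements hold with absolute implied constants.*

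(i) *There is a deterministic algorithm that, for every monotone linkage function, finds all nulls and their values, and hence the minimal maximizer, with $O(\min\{n^2,\kappa\log^2n\})$ evaluations. The number of closures and other operations is polynomial in $n$ and $|\mathcal S|$.*

(ii) *Suppose that a randomized algorithm, which may depend on $\mathcal S$, returns the maximum of $F$ over $\mathcal S-\{E\}$ with probability at least $2/3$ for every monotone linkage function with values in $\{0,1\}$. Then on some such function its expected number of evaluations is $\Omega(\kappa/\log^3n)$.*

## 3. Minimal maximizers with few evaluations

The Chain Algorithm examines every outside element at every set it visits. We examine an element less often when adding it would bring a large advance in the semilattice. The advance is measured as follows.

A function $\varphi:\mathcal S\to[0,\infty)$ is a *potential* if, for every $A\in\mathcal S$ and every non-empty $Z\subseteq E-A$,
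$$\varphi(A\vee y)\le\varphi(A)-|Z|\quad\text{for some }y\in Z.\tag{2}$$
Taking $|Z|=1$ shows that each step from $A$ to $A\vee y\ne A$ lowers $\varphi$ by at least $1$. In particular, $\varphi$ decreases with respect to inclusion. For $A\in\mathcal S$ and $t\ge0$ put
$$N_t(A)=\{x\in E-A:\varphi(A\vee x)\ge t\}.$$
Then $N_0(A)=E-A$, and $N_s(A)\subseteq N_t(A)$ for $s\ge t$. Condition (2) and the monotonicity of $\varphi$ give, respectively,
$$|N_t(A)|\le\varphi(A)-t\quad\text{if }\varphi(A)\ge t,\tag{3}$$
$$N_t(B)\subseteq N_t(A)\quad\text{if }A\subseteq B.\tag{4}$$

A *$t$-path from $A$* is a chain $A=A_0\subset\dots\subset A_m$, where $m\ge0$, together with elements $x_i\in N_t(A_i)$ such that $A_{i+1}=A_i\vee x_i$ for $i<m$, and such that $N_t(A_m)=\varnothing$. The values $u_i=\pi(x_i,A_i)$ are stored with the path. An index $i<m$ is a *record* if $u_i>u_h$ for all $h<i$. The path is *exact* if
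$$u_i=\min_{x\in N_t(A_i)}\pi(x,A_i)\quad\text{for every record }i.\tag{5}$$
No minimality is required at the other indices. The next proposition adapts the usual correctness argument for greedy series [8,10].

**Proposition 2.** *In an exact $0$-path from $\tau(\varnothing)$, the sets $A_i$ with record indices are precisely the nulls, and $F(A_i)=u_i$ for these indices.*

**Proof.** The equality $F(A_i)=u_i$ is (5). Also $A_m=E$. Given $B\in\mathcal S-\{E\}$, let $h<m$ be the last index with $A_h\subseteq B$, and let $i$ be the last record with $i\le h$. Then $x_h\notin B$, so
$$A_i\subseteq B\quad\text{and}\quad F(B)\le\pi(x_h,B)\le u_h\le u_i.$$
Hence every $B$ with $F(B)\ge a$ contains the first record set whose value is at least $a$. That set is therefore the null for $a$. Each record $i$ arises in this way, with $a=u_i$. □

The following algorithm takes $A\in\mathcal S$ and $0\le t\le\varphi(A)$. It solves the problem for the first half of the potential range, cuts the resulting path at its first incorrect record, and continues from there.

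**The Path Algorithm** $\mathrm{Path}(A,t)$.

1. If $N_t(A)=\varnothing$, return the path consisting of $A$ alone.
2. Set $s=(\varphi(A)+t)/2$. Let $A_0\subset\dots\subset A_m$ be the path returned by $\mathrm{Path}(A,s)$. Set $j=m$.
3. For each $x\in N_t(A)$ do:
   - 3.1 Let $i$ be the largest record such that $i<j$ and $x\in N_t(A_i)$. If there is none, pass to the next $x$.
   - 3.2 If $\pi(x,A_i)<u_i$, set $j=i$ and go to 3.1. Otherwise pass to the next $x$.
4. If $N_t(A_j)=\varnothing$, return $A_0\subset\dots\subset A_j$.
5. Choose $y\in N_t(A_j)$ minimizing $\pi(y,A_j)$. Return $A_0\subset\dots\subset A_j$, followed by the step with element $y$ and by $\mathrm{Path}(A_j\vee y,t)$.

**Theorem 3.** *Let $\varphi$ be a potential and $\Phi=\varphi(\tau(\varnothing))$. For every monotone linkage function, $\mathrm{Path}(\tau(\varnothing),0)$ returns an exact $0$-path after at most $\frac52\Phi(1+\log_2\Phi)$ evaluations.*

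**Proof.** Put $\Delta=\varphi(A)-t$. We show by induction on $\lfloor\Delta\rfloor$ that $\mathrm{Path}(A,t)$ returns an exact $t$-path. This is clear if the call stops at Step 1, as it does by (3) when $\Delta<1$. Otherwise $\varphi(A)-s=\Delta/2$, so Step 2 gives an exact $s$-path.

Consider the value of $j$ after Step 3. Let $i<j$ be a record and let $x\in N_t(A_i)$. By (4), $x$ was processed in Step 3. The index $i$ was eligible in Step 3.1 throughout this processing. Hence the processing ended in Step 3.2, at a record $i'\ge i$ with $\pi(x,A_{i'})\ge u_{i'}$. It follows that
$$\pi(x,A_i)\ge\pi(x,A_{i'})\ge u_{i'}\ge u_i.$$
Since $x_i\in N_s(A_i)\subseteq N_t(A_i)$, condition (5) holds at every record before $j$. This settles the case in which the call stops at Step 4.

In Step 5 we have $y\notin N_s(A_j)$. Indeed, if $j=m$, this set is empty. If $j<m$, then $j$ is a record of the exact $s$-path, and the test that produced $j$ gives
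$$\pi(y,A_j)<u_j=\min_{x\in N_s(A_j)}\pi(x,A_j).$$
Thus $0\le\varphi(A_j\vee y)-t<\Delta/2$, and the second recursive call returns an exact $t$-path. In the combined path, (5) holds at $j$ by the choice of $y$. Every record after $j$ is also a record of the second path. So the combined path is exact.

Now count the evaluations made by one call, excluding its recursive calls. In Step 3 there is at most one unsuccessful test for each $x$, which gives at most $\Delta$ tests by (3). Each successful test lowers $j$, so there are at most $m\le\varphi(A)-s=\Delta/2$ of them. Step 5 uses at most $\Delta$ evaluations. The total is at most $5\Delta/2$.

At depth $h$ of the recursion there are at most $2^h$ calls, each with $\Delta\le\Phi/2^h$. Only calls with $\Delta\ge1$ make evaluations. Summing over $0\le h\le\log_2\Phi$ gives the bound. □

The recursion has $O(\Phi)$ calls, and each needs $O(n^2)$ computations of $\tau$ and $\varphi$. Hence the algorithm is polynomial whenever $\Phi$ is polynomially bounded and $\tau$, $\varphi$ and $\pi$ can be computed in polynomial time.

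## 4. Algorithms for potential construction

We consider two ways in which a semilattice may be given. Write $H(m)=\sum_{k=1}^m1/k$, with $H(0)=0$.

*1. A closure procedure.* A *$k$-tree over $A$* is a complete $k$-ary rooted tree whose edges are labelled by elements of $E$, subject to two conditions. The edges from a vertex to its children have different labels, and the labels along each path from the root form a sequence independent over $A$. Let $D_k(A)$ be the largest depth of such a tree. This is an analogue of Littlestone's dimension [12] in the $k$-ary form of Moran, Sharon, Tsubari and Yosebashvili [13]. The first paragraph of the following proof is the standard argument for such dimensions.

**Proposition 4.** *The function $\varphi(A)=2\sum_{k=1}^nD_k(A)$ is a potential, and $\varphi(\tau(\varnothing))\le2H(n)\kappa(\mathcal S)$.*

**Proof.** If $A\subseteq B$, a $k$-tree over $B$ is a $k$-tree over $A$, so $D_k(B)\le D_k(A)$. Fewer than $k$ elements $y\notin A$ satisfy $D_k(A\vee y)=D_k(A)$. Otherwise we could attach their trees to a new root and obtain a deeper $k$-tree over $A$.

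Consequently, if $Z\subseteq E-A$ has $z\ge1$ elements, then
$$\sum_{y\in Z}\bigl(\varphi(A)-\varphi(A\vee y)\bigr)\ge2\sum_{k=1}^z(z-k+1)\ge z^2.$$
This proves (2). If $d=D_k(\tau(\varnothing))\ge1$, then $c_d\ge k^d$, and (1) gives $d\le\kappa(\mathcal S)/k$. Summing over $k$ completes the proof. □

All members of $\mathcal S$ can be listed from $\tau(\varnothing)$ by the steps $A\mapsto A\vee x$, using at most $n|\mathcal S|+1$ closures. We have $D_k(A)=0$ if $|E-A|<k$. Otherwise $D_k(A)$ is one more than the $k$th largest of the numbers $D_k(A\vee x)$, $x\in E-A$, counted with multiplicity. So $\varphi$ can be tabulated with work polynomial in $n$ and $|\mathcal S|$, without evaluating $\pi$.

**Proof of Theorem 1(i).** Propositions 2 and 4 and Theorem 3 give $O(\kappa\log^2n)$ evaluations, since $\log\Phi=O(\log n)$. The number $\Phi$ is known before the first evaluation. If the bound of Theorem 3 exceeds $n^2$, use instead the Chain Algorithm, which finds all nulls and their values with $O(n^2)$ evaluations [10, Section 3]. □

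*2. Chains of generators.* Suppose that $w$ chains of subsets of $E$ are given, each containing $E$, and that $\mathcal S$ consists of all intersections of their members. This covers two representations considered in [10]. A list of meet-irreducible sets can be partitioned into chains. A convex realizer of a convex geometry gives one chain of initial segments for each of its linear orders.

Let $\tau_j(X)$ be the least member of the $j$th chain containing $X$. For $A\in\mathcal S$, let $m_x(A)$ be the number of indices $j$ with $x\notin\tau_j(A)$.

**Proposition 5.** *The function $\varphi(A)=2w\sum_{x\in E}H(m_x(A))$ is a potential, bounded by $2wnH(w)$.*

**Proof.** Fix $A\in\mathcal S$ and a non-empty $Z\subseteq E-A$. For $x\in Z$ write $m_x=m_x(A)$. Since $A=\bigcap_j\tau_j(A)$, we have $m_x\ge1$. Put $Z_j=Z-\tau_j(A)$ and $\sigma_j=\sum_{x\in Z_j}1/m_x$. Then $\sum_j\sigma_j=|Z|$.

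For $x,y\in Z_j$, the sets $\tau_j(A\vee x)$ and $\tau_j(A\vee y)$ are comparable. Hence $x\in\tau_j(A\vee y)$ or $y\in\tau_j(A\vee x)$. Using $H(m)-H(m-a)\ge a/m$ and $1/m_x\ge1/(m_xm_y)$, we obtain
$$\sum_{y\in Z}\bigl(\varphi(A)-\varphi(A\vee y)\bigr)\ge2w\sum_{j=1}^w\ \sum_{\substack{x,y\in Z_j\\x\in\tau_j(A\vee y)}}\frac1{m_xm_y}\ge w\sum_{j=1}^w\sigma_j^2\ge|Z|^2.$$
This proves (2). The bound follows from $m_x(A)\le w$. □

Thus for $w\le n$ the Path Algorithm uses $O(wn\log^2n)$ evaluations, and its remaining work is polynomial in $n$.

For example, let $\mathcal S$ consist of the initial segments of $\{1,\dots,n\}$, and let $\pi(x,X)=x$. Every proper initial segment is a null, so the Chain Algorithm evaluates $n(n+1)/2$ different pairs. Here $w=1$, and the Path Algorithm uses $O(n\log n)$ evaluations.

## 5. A lower bound for every semilattice

We introduce an auxiliary parameter $\Lambda$. We first show that $\Omega(\Lambda)$ evaluations are necessary, and then that $\kappa=O(\Lambda\log^3n)$.

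Let $Z\subseteq E$ be non-empty. A set $X$ is *$Z$-light* if $|X\cap Z|\le|Z|/4$, and *$Z$-heavy* otherwise. Define $\delta_Z(C)$ for $C\in\mathcal S$ by downward induction. If $C$ is $Z$-heavy, put $\delta_Z(C)=0$. If $C$ is $Z$-light, put $\delta_Z(C)=t+1$, where $t$ is the largest integer such that at least $|Z|/2$ elements $y\in Z-C$ satisfy $\delta_Z(C\vee y)\ge t$. Here $t\ge0$, because $|Z-C|\ge3|Z|/4$.

For a $Z$-light $C\in\mathcal S$ let
$$U_Z(C)=\{y\in Z-C:\delta_Z(C\vee y)\ge\delta_Z(C)-1\},$$
$$K_Z(C)=\{y\in Z-C:\delta_Z(C\vee y)\ge\delta_Z(C)\}.$$
The definition of $\delta_Z$ gives
$$|U_Z(C)|\ge|Z|/2>|K_Z(C)|.\tag{6}$$

A *block* is a pair $(A,Z)$ with $A\in\mathcal S$ and $\varnothing\ne Z\subseteq E-A$. Its *weight* is $|Z|\delta_Z(A)$. Note that $\delta_Z(A)\ge1$. A *stack* is a sequence of blocks $(A_1,Z_1),\dots,(A_q,Z_q)$ with $A_j\cup Z_j\subseteq A_{j+1}$ for $j<q$. The sets $Z_j$ of a stack are pairwise disjoint. Let $\Lambda$ be the largest total weight of a stack. The single block $(\tau(\varnothing),E-\tau(\varnothing))$ shows that
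$$\Lambda\ge|E-\tau(\varnothing)|.\tag{7}$$

The next proof hides a random walk in each block. Hiding a walk is a familiar device in lower bounds for local search, going back to Aldous [1].

**Proposition 6.** *An algorithm as in Theorem 1(ii) makes at least $\Lambda/3000$ evaluations in expectation on some monotone linkage function with values in $\{0,1\}$.*

**Proof.** We may assume that the expected number of evaluations is finite on every such function. Fix a stack of weight $\Lambda$ and put $A_{q+1}=E$.

*The random input.* Independently for each $j$, construct a walk starting at $C_0^j=A_j$. While $C_{i-1}^j$ is $Z_j$-light, choose $y_i^j$ uniformly from $U_{Z_j}(C_{i-1}^j)$ and put $C_i^j=C_{i-1}^j\vee y_i^j$. The walk ends at a $Z_j$-heavy set. Each step lowers $\delta_{Z_j}$ by at most $1$, so there are at least $\delta_{Z_j}(A_j)$ steps.

Set $\pi(x,X)=0$ if one of the following rules applies, and $\pi(x,X)=1$ otherwise:

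- (a) $x\in A_1$;
- (b) $x=y_i^j$ and $C_{i-1}^j\subseteq X$, for some step $i$ of some walk $j$;
- (c) $x\in A_{j+1}$, $A_j\subseteq X$ and $X$ is $Z_j$-heavy, for some $j\le q$.

Each condition persists when $X$ grows, so $\pi$ is a monotone linkage function. The same is true if some of the rules are deleted.

We claim that $F(X)=0$ for all $X\in\mathcal S-\{E\}$. If $A_1\not\subseteq X$, use (a). Otherwise choose $j\le q$ with $A_j\subseteq X$ and $A_{j+1}\not\subseteq X$. If $X$ is $Z_j$-heavy, use (c). If it is $Z_j$-light, then walk $j$ starts inside $X$ and leaves it at some step $i$. Since $X$ is closed, $y_i^j\notin X$, and (b) applies.

*The algorithm must reach far into each walk.* Fix $j$, omit the superscript $j$, and write $Z=Z_j$, $z=|Z|$ and $r=\delta_Z(A_j)$. A query $(x,X)$ is a *$Z$-query* if $x\in Z$. It *hits step $i$* if $x=y_i$, $C_{i-1}\subseteq X$ and $X$ is $Z$-light.

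If the rules (b) for some steps of this walk are deleted, the answer changes only at queries that hit a deleted step. Indeed, if $C_{i-1}\subseteq X$ and $X$ is $Z$-heavy, rule (c) still gives $\pi(y_i,X)=0$.

Let $\pi'$ be obtained by deleting the rule for step $r$ only. Then $\pi'(x,C_{r-1})=1$ for all $x\notin C_{r-1}$, for the following reasons. Rule (a), the rules of earlier blocks, and the rules of steps $i<r$ concern only elements of $C_{r-1}$. The rules of steps $i>r$ require $y_r\in X$. Rule (c) of block $j$ and the rules of later blocks require $X$ to be $Z$-heavy, whereas $C_{r-1}$ is $Z$-light.

Thus the maximum is $0$ for $\pi$ and $1$ for $\pi'$. With the same random bits, the two runs coincide unless step $r$ is hit. Hence the run on $\pi$ hits step $r$ with probability at least $1/3$. Let $P$ be the largest step of walk $j$ hit in the run on $\pi$, with $P=0$ if there is none. Then
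$$\mathbf E\,P\ge r/3.\tag{8}$$

*Reaching far requires many queries.* Let $Q$ be the number of $Z$-queries in the run on $\pi$. Fix the random bits of the algorithm and all the other walks. The *history* of the run is the list $(t_1,p_1),\dots,(t_m,p_m)$ such that the largest step hit so far increases for the $a$th time at the $t_a$th $Z$-query, and becomes $p_a$. Put $t_0=p_0=0$. Both coordinates increase strictly, $P=p_m$, and $Q\ge t_m$.

Let $\pi_p$ be obtained from $\pi$ by deleting the rules (b) for all steps of walk $j$ after step $p$. This function is determined by $y_1,\dots,y_p$. For a prescribed history, let $G_a$ be the event that the following hold:

- the walk has at least $p_a$ steps;
- the run on $\pi_{p_{a-1}}$ has a $t_a$th $Z$-query $(x,X)$, and $X$ is $Z$-light;
- $y_i\in X$ for $p_{a-1}<i<p_a$, and $y_{p_a}=x$.

If the history occurs, then every $G_a$ occurs. This is because no step after $p_{a-1}$ is hit before the $t_a$th $Z$-query, so the runs on $\pi$ and $\pi_{p_{a-1}}$ agree until that query has been posed.

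The event $G_a$ is determined by the first $p_a$ steps of the walk. Given the first $p_{a-1}$ steps, the pair $(x,X)$, if it exists, is fixed. By (6), whatever the preceding steps are, the next element of the walk lies in a fixed $Z$-light set with probability at most $1/2$. It equals a fixed element with probability at most $2/z$. So the prescribed history has probability at most
$$\prod_{a=1}^m2^{-(p_a-p_{a-1}-1)}\,\frac2z.$$

Sum over all histories, using the increments $g=p_a-p_{a-1}$ and $s=t_a-t_{a-1}$. This gives
$$\mathbf E\left[(3/2)^Pe^{-240Q/z}\right]\le\sum_{m\ge0}\rho^m,$$
where
$$\rho=\frac2z\sum_{g\ge1}(3/2)^g\,2^{1-g}\sum_{s\ge1}e^{-240s/z}\le\frac2z\cdot6\cdot\frac z{240}=\frac1{20}.$$
The expectation is therefore at most $20/19$, and this remains true after averaging over the choices that were fixed. Jensen's inequality and (8) yield
$$\frac{240}z\,\mathbf E\,Q\ge\frac r3\ln\frac32-\ln\frac{20}{19}\ge0.08\,r,$$
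since $r\ge1$. Thus $\mathbf E\,Q\ge zr/3000$.

The sets $Z_j$ are disjoint, so these bounds add over the blocks. The expected number of evaluations on the random function $\pi$ is at least $\Lambda/3000$, and some outcome of the walks attains this bound. □

It remains to show that a small $\Lambda$ leaves room for only few independent sequences. We use the idea behind the container method [2,11,16]: a few elements of a set can confine all its other elements to a small region. Here the small region is supplied by the second inequality in (6).

Let $(A,Z)$ be a block, and consider a word of length $\delta_Z(A)$ over the alphabet $Z\cup\{*\}$, where $*$ is a blank. The *outcome* of the word is the pair $(C,Z')$ defined as follows. The set $C$ is the closure of $A$ together with the non-blank letters, and
$$Z'=\begin{cases}Z-C&\text{if $C$ is $Z$-heavy},\\K_Z(C)&\text{if $C$ is $Z$-light}.\end{cases}$$
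In both cases
$$Z'\subseteq Z-C\quad\text{and}\quad|Z'|<\tfrac34|Z|.\tag{9}$$

**Proposition 7.** *For every block $(A,Z)$ and every $Y\subseteq E$, there is a word of length $\delta_Z(A)$ over $(Y\cap Z)\cup\{*\}$ whose outcome satisfies $Y\cap Z\subseteq C\cup Z'$.*

**Proof.** Start with $C=A$. While $C$ is $Z$-light and some $y\in Y\cap Z$ lies outside $C\cup K_Z(C)$, write down $y$ and replace $C$ by $C\vee y$. Each step lowers the non-negative integer $\delta_Z(C)$, so at most $\delta_Z(A)$ letters are written. Fill the remaining places with blanks. If the final $C$ is $Z$-heavy, then $Z\subseteq C\cup Z'$. If it is $Z$-light, the required inclusion is the stopping condition. □

**Proposition 8.** *Let $L=\lceil\log_2(n+1)\rceil$. Then $\kappa(\mathcal S)\le10L^3\Lambda$.*

**Proof.** Fix $1\le d\le n$ and put $k=4L^2\Lambda/d$. To each independent sequence $(x_1,\dots,x_d)$ we assign a short word, which determines a list of candidates for each $x_i$.

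*Construction.* Split the integer interval $(0,d]$ recursively: an interval $(a,b]$ with $b-a\ge2$ is split at $m=\lfloor(a+b)/2\rfloor$. The intervals that are split occupy at most $L$ levels. Processing them level by level, from left to right, we construct members
$$\tau(\varnothing)=B_0\subseteq B_1\subseteq\dots\subseteq B_d=E$$
of $\mathcal S$ such that
$$B_i\subseteq\tau(\{x_1,\dots,x_i\})\quad\text{for }i<d.\tag{10}$$

When $I=(a,b]$ is processed, $B_a$ and $B_b$ are already defined. Put $Y=\{x_{a+1},\dots,x_m\}$ and start with $(A,Z)=(B_a,B_b-B_a)$. While $|Z|>k$, write down a word given by Proposition 7 and replace $(A,Z)$ by its outcome. By (9) this process ends. It preserves the relations
$$B_a\subseteq A\subseteq\tau(B_a\cup Y),\qquad A\cap Z=\varnothing,\qquad Y\cap B_b\subseteq A\cup Z\subseteq B_b.$$
At the end put $B_m=A$ and $R_I=Z$. Then $B_a\subseteq B_m\subseteq B_b$, condition (10) holds for $m$, and
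$$Y\cap B_b\subseteq B_m\cup R_I,\qquad|R_I|\le k.\tag{11}$$

*The length of the word.* Let $\lambda_I$ be the largest weight of a block for which a word is written at $I$, or $0$ if there is none. The sizes $|Z|$ of these blocks exceed $k$ and decrease geometrically by (9). So the number of letters written at $I$ is at most
$$\lambda_I\sum\frac1{|Z|}\le\frac{\lambda_I}k\sum_{h\ge0}(3/4)^h=\frac{4\lambda_I}k.$$

A block used at $(a,b]$ satisfies $B_a\subseteq A$ and $A\cup Z\subseteq B_b$. Hence blocks taken from different intervals of one level, in left-to-right order, form a stack. It follows that $\sum\lambda_I\le\Lambda$ on each level, and the concatenation of all the words has length at most $4L\Lambda/k=d/L$. Extend it by blanks to length $\lfloor d/L\rfloor$. There are at most $(n+1)^{d/L}\le2^d$ possible results.

This word determines all the sets $B_i$ and $R_I$. Indeed, the construction can be replayed without knowing the sequence, because the current pair $(A,Z)$ determines whether a word is to be read and how long it is.

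*The candidates.* Fix $i$, and suppose that $x_i$ lies in none of the sets $R_I$ with $i\in I$. Follow the intervals $(a,b]$ containing $i$ from $(0,d]$ down to $(i-1,i]$. Initially $x_i\in B_b=E$. The relation $x_i\in B_b$ is preserved on passing to a right half, since $b$ does not change. It is preserved on passing to a left half by (11). Hence $x_i\in B_i$. On the other hand, independence and (10) give $x_i\notin B_{i-1}$.

In every case, therefore, $x_i$ belongs to
$$W_i=(B_i-B_{i-1})\cup\bigcup_{I\ni i}R_I,$$
where $I$ ranges over the split intervals. The sets $W_i$ are determined by the word. By (7) and (11), $\sum_i|W_i|\le\Lambda+dLk\le5L^3\Lambda$. The inequality of arithmetic and geometric means shows that at most $(5L^3\Lambda/d)^d$ sequences share one word. Consequently
$$c_d\le\left(\frac{10L^3\Lambda}d\right)^d,$$
and the proposition follows from (1). □

**Proof of Theorem 1(ii).** By Propositions 6 and 8, the expected number of evaluations on some input is at least $\kappa/(30000L^3)$. □

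We finish by comparing $\kappa$ with the size of the semilattice.

**Proposition 9.** *For every semilattice $\mathcal S$,*
$$\frac1e\left(\frac{\log|\mathcal S|}{\log(n+1)}\right)^2\le\kappa(\mathcal S)\le2n\lceil\log_2|\mathcal S|\rceil.$$

**Proof.** Choose an inclusion-minimal generating set for each member of $\mathcal S$, and let $b\ge1$ be the largest size of these sets. Then $|\mathcal S|\le(n+1)^b$. Every ordering of a minimal generating set is independent, so $c_b\ge b!\ge(b/e)^b$ and $\kappa\ge b^2/e$. This gives the first inequality.

For the second, put $h=\lceil\log_2|\mathcal S|\rceil$. Cut an independent sequence of length $d$, at fixed positions, into $q=\lceil d/h\rceil$ consecutive parts of length at most $h$. For $0\le j<q$ let $B_j$ be the closure of the first $j$ parts, and let $B_q=E$. There are at most $|\mathcal S|^{q-1}\le2^d$ choices for these sets. Each element of part $j$ lies in $B_j-B_{j-1}$, so the numbers of candidates for the $d$ positions sum to at most $hn$. Hence $c_d\le2^d(hn/d)^d$. □

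Together with Theorem 1, this gives the following.

**Corollary 10.** *On every semilattice, all nulls and their values can be found with $O(n\log|\mathcal S|\log^2n)$ evaluations. If $|\mathcal S|$ is polynomial in $n$, then $O(n\log^3n)$ evaluations and polynomially many closures and other operations suffice. For a sequence of semilattices with $n\to\infty$, computing the maximum value requires $n^{2-o(1)}$ evaluations if and only if $\log|\mathcal S|=n^{1-o(1)}$.*

## 6. Conclusions

We have shown that the number of linkage evaluations needed to maximize a quasi-concave function on a meet-semilattice is determined, up to polylogarithmic factors, by the numbers of its independent sequences. Within such factors, a deterministic computation of the whole chain of nulls for a real-valued linkage function needs no more evaluations than a randomized computation of the maximum for a linkage function with values in $\{0,1\}$.

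Two questions remain. The first is to reduce the factor $O(\log^5n)$ between the two bounds of Theorem 1. The second concerns running time. Our general potential is computed by listing the semilattice, and Proposition 5 avoids this only for a particular representation, with a bound in terms of $wn$ rather than $\kappa$. We do not know whether $\kappa\log^{O(1)}n$ evaluations can always be achieved with a number of closures and other operations polynomial in $n$ alone.
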